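# EXACT EXPONENTS AND TAIL COMPARISON FOR SELF-NORMALIZED EMPIRICAL PROCESSES UNDER UNIFORM SQUARE INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

Let $\mathcal W_n$ be the supremum of the self-normalized empirical process over a countable class of centered, unit variance functions with uniformly integrable squares. We show that, after a shift proportional to the mean uniform norm of the empirical process, the tail of $\sqrt n\,\mathcal W_n$ is at most the largest tail of a single self-normalized sum. It also obeys a finite sample bound whose exponent is Shao's exact rate function. Both bounds hold for deviations up to $\theta\sqrt n$, for any $\theta$ below an explicit threshold. The constant in the shift depends only on $\theta$ and the one-dimensional marginals. A one-sided version strengthens the concentration inequality of Bercu, Gassiat and Rio and removes its bracketing assumption. Moderate and large deviations results follow.

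*Key words and phrases.* Self-normalized sums, empirical processes, concentration inequalities, tail comparison, moderate deviations, large deviations.

## 1. Introduction and main results

Consider independent observations $X,X_1,X_2,\dots$ with common law $P$. Write $P_n$ for the empirical measure and $S_n=nP_n$. Throughout, $\mathcal F$ is a countable class of real measurable functions such that
$$Pf=0\quad\text{and}\quad Pf^2=1\qquad(f\in\mathcal F).\tag{1.1}$$
With the convention $0/0=0$, the self-normalized process and its supremum are
$$W_n(f)=\frac{P_nf}{\sqrt{P_nf^2}},\qquad \mathcal W_n=\sup_{f\in\mathcal F}W_n(f)\le1 .$$
We measure the size of $\mathcal F$ by
$$E_n=\max_{k\le n}\mathbb E\sup_{f\in\mathcal F}\big(\sqrt kP_kf\big)_+,\qquad D_n=\max_{k\le n}\mathbb E\sup_{f\in\mathcal F}\big|\sqrt kP_kf\big| .$$
Each of these is assumed finite in the statements where it appears.

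For one function, Shao [10] found the large and moderate deviations of $W_n(f)$. For general classes, the closest earlier work is that of Bercu, Gassiat and Rio [2]. They assume that $E=\sup_nE_n<\infty$ and that $\mathcal F$ has finite bracketing numbers in $L^2(P)$. Given $\alpha>\sqrt2$ and $\delta>0$, their Theorem 1.1 provides $\theta>0$ such that, for large $n$ and $0\le x\le\theta\sqrt n$,
$$\mathbb P(\sqrt n\,\mathcal W_n\ge x+\alpha E)\le2\exp\Big(-\frac{x^2}{4\alpha^2(1+\delta)}\Big).\tag{1.2}$$
This exponent is less than a quarter of the Gaussian one. They identify the true exponent only in the limit: for moderate deviations under a sign condition on the brackets, and for large deviations over classes built from one-parameter exponential models.

Later, Dembo and Shao [4] obtained logarithmic asymptotics for Hotelling's statistic, which corresponds to a linear class of fixed dimension. The inequalities of Panchenko [9] use one random normalizer for the whole class, and the ratio inequalities of Giné and Koltchinskii [5] use deterministic normalizers. For finite classes with moments of order $q\in(2,3]$, Chernozhukov and Chetverikov [3] and Wu, Guo and Zhou [14] recently extended the Cramér-type theorem of Jing, Shao and Wang [7] to maxima. They work in the zone $x=o(n^{1/2-1/q})$, under restrictions on the correlations or on the dimension. Where they apply, their relative error bounds are finer than ours.

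Our aim is an inequality with no loss in the exponent, valid for general classes from the central limit zone to the large deviations zone. In place of bracketing, we assume
$$\lim_{L\to\infty}\sup_{f\in\mathcal F}P\big(f^2\mathbb 1_{|f|>L}\big)=0.\tag{1.3}$$
This condition involves only the set $\mathcal L$ of the laws of the variables $f(X)$. It holds automatically when $E<\infty$ (Proposition A.1).

Let $\psi(u)=1-(1-u)^2$. Shao's linearization of the denominator can be written
$$\big(W_n(f)_+\big)^2=\sup_{t>0}P_n\psi(tf).\tag{1.4}$$
For $0\le y<1$, define
$$J_f(t,y)=\sup_{s\ge0}\big\{sy^2-\log Pe^{s\psi(tf)}\big\},\qquad \mathcal I(y)=\inf_{f\in\mathcal F}\inf_{t>0}J_f(t,y).\tag{1.5}$$
When $P(f=0)=0$, a change of variables shows that $\inf_tJ_f(t,\cdot)$ is Shao's rate function for $W_n(f)$. Finally, set
$$p=\lim_{\varepsilon\downarrow0}\sup_{f\in\mathcal F}P(|f|\le\varepsilon),\qquad\theta_*=\sup\{y\in(0,1):\mathcal I(y)<\log(1/p)\}.\tag{1.6}$$
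We shall see that, under (1.3), $\mathcal I(y)\sim y^2/2$ at zero, $\theta_*>0$, and $\theta_*=1$ if $p=0$. Our main result is the following.

**THEOREM 1.1.** *Assume (1.1) and (1.3), and let $0<\theta<\theta_*$. There is a constant $C$, depending only on $\theta$ and $\mathcal L$, such that for all $n\ge1$ and $0\le x\le\theta\sqrt n$,*
$$\mathbb P(\sqrt n\,\mathcal W_n\ge x+CD_n)\le\exp\big(-n\mathcal I(x/\sqrt n)\big)\tag{1.7}$$
*and*
$$\mathbb P(\sqrt n\,\mathcal W_n\ge x+CD_n)\le\sup_{f\in\mathcal F}\mathbb P\big(\sqrt n\,W_n(f)\ge x\big).\tag{1.8}$$
*Moreover, for $C\le x\le\theta\sqrt n$,*
$$-Cx\le\log\mathbb P(\sqrt n\,\mathcal W_n\ge x)+n\mathcal I(x/\sqrt n)\le CxD_n.\tag{1.9}$$

By (1.8), a critical value of $\sqrt n\,\mathcal W_n$ exceeds the largest individual critical value by at most $CD_n$, even at exponentially small levels. The constant $C$ does not depend on the joint law of the functions. It comes from a compactness argument and is not explicit.

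Section 4 shows that the order of the shift is optimal and that the restriction $\theta<\theta_*$ cannot be dropped. It also shows that (1.7) is false with the one-sided quantity $E_n$ in place of $D_n$. For $E_n$ we have the following result. Put
$$\psi^+(u)=\psi(\min(u,1)),\qquad p^+=\lim_{\varepsilon\downarrow0}\sup_{f\in\mathcal F}P(f\ge-\varepsilon),$$
and define $\mathcal I^+$ and $\theta_*^+$ from $\psi^+$ and $p^+$ as in (1.5) and (1.6). Again $\mathcal I^+(y)\sim y^2/2$ and $\theta_*^+>0$.

**THEOREM 1.2.** *Assume (1.1) and (1.3).*

(i) *For $0<\theta<\theta_*^+$, there is $C=C(\theta,\mathcal L)$ such that for all $n\ge1$ and $0\le x\le\theta\sqrt n$,*
$$\mathbb P(\sqrt n\,\mathcal W_n\ge x+CE_n)\le\exp\big(-n\mathcal I^+(x/\sqrt n)\big).$$

(ii) *For $\alpha>1$, there is $\theta=\theta(\alpha,\mathcal L)>0$ such that, whenever $x\ge0$ and $x+E_n\le\theta\sqrt n$,*
$$\mathbb P\big(\sqrt n\,\mathcal W_n\ge\alpha(x+E_n)\big)\le e^{-x^2/2}.$$

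In particular, under (1.1) and $E<\infty$ alone, (1.2) holds for every $\alpha>1$ with right-hand side $\exp(-x^2/(2\alpha^2))$.

**THEOREM 1.3.** *Assume (1.1) and (1.3).*

(i) *If $x_n/E_n\to\infty$ and $x_n=o(\sqrt n)$, then $x_n^{-2}\log\mathbb P(\sqrt n\,\mathcal W_n\ge x_n)\to-1/2$.*

(ii) *If $D_n=o(\sqrt n)$, in particular if $\mathcal F$ is a Glivenko–Cantelli class with integrable envelope, then $n^{-1}\log\mathbb P(\mathcal W_n\ge y)\to-\mathcal I(y)$ for $0<y<\theta_*$.*

Part (i) removes both bracketing conditions from Theorem 1.2 of [2]. Part (ii) extends the tail asymptotics in Theorem 1.3 of [2], at levels $0<y<1$, to nonparametric classes.

## 2. Concentration inequalities

This section contains all the upper bounds. They rest on a Laplace transform inequality that separates the contribution of one function from that of the size of the class.

For Gaussian processes, such an inequality is due to Tsirelson [11]; see also Vitale [13]. Augeri [1] proved versions for Bernoulli and exponential processes, and Grünwald and Mehta [6] gave related bounds for bounded losses. The induction below is the dual form of the tensorization of transportation inequalities used in [1]. Carrying an arbitrary offset through an induction is also familiar from the proof of the contraction principle [8].

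**THEOREM 2.1.** *Let $\phi:\mathbb R\to\mathbb R$ be continuous and bounded above, let $m>0$, and let $\xi$ be an integrable random variable such that*
$$e^{b+\phi(u)}-e^{\phi(v)}\le m\,\mathbb E\big(b+\xi(u-v)\big)_+\qquad(u,v\in\mathbb R,\ b\le0).\tag{2.1}$$
*Let $\mathcal H$ be a countable class of centered functions with $Pe^{\phi(h)}\le m$ for all $h\in\mathcal H$. If the $\xi_i$ are independent copies of $\xi$, independent of the sample, then*
$$\log\mathbb E\exp\Big(\sup_{h\in\mathcal H}S_n\phi(h)\Big)\le n\log m+\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\xi_ih(X_i).$$

PROOF. By monotone convergence, it suffices to treat finite $\mathcal H$. For $b\in\mathbb R^{\mathcal H}$, set
$$F_k(b)=\log\mathbb E\exp\max_h\big(b_h+S_k\phi(h)\big).$$
Let $Y=(\xi h(X))_{h\in\mathcal H}$, where $\xi$, $X$ and the sample are independent. We first show that
$$F_1(b)\le\log m+\mathbb E\max_h(b_h+Y_h).\tag{2.2}$$
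Subtracting a constant from $b$, we may assume that $\max_hb_h=b_g=0$ for some $g\in\mathcal H$. The variable $\max_h(b_h+Y_h-Y_g)$ is then nonnegative, so (2.1) gives
$$\max_he^{b_h+\phi(h(X))}\le e^{\phi(g(X))}+m\,\mathbb E\Big[\max_h(b_h+Y_h-Y_g)\,\Big|\,X\Big].$$
Since $\mathbb EY_g=0$, we obtain $e^{F_1(b)}\le m\big(1+\mathbb E\max_h(b_h+Y_h)\big)$, which implies (2.2).

Now apply (2.2) to $X_k$, conditionally on $X_1,\dots,X_{k-1}$. With $V=\max_h(b_h+Y_h+S_{k-1}\phi(h))$, this yields
$$F_k(b)\le\log m+\log\mathbb E\exp(\mathbb E_YV)\le\log m+\mathbb E_YF_{k-1}(b+Y),$$
where $\mathbb E_Y$ integrates over $Y$ only. The second inequality follows from Jensen's inequality, because $\exp(V-F_{k-1}(b+Y))$ has mean one. Iterating, with $F_0(b)=\max_hb_h$, and taking $b=0$ proves the theorem. □

The function $\psi$ is not Lipschitz. Nevertheless, (2.1) holds for its multiples with a multiplier that has Gaussian tails. This lets us avoid truncation, which would alter the rate function.

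**THEOREM 2.2.** *Let $\mathcal H$ be a countable subset of $\{tf:f\in\mathcal F,\ 0<t\le\tau\}$, and assume that $Pe^{\phi(h)}\le m$ for all $h\in\mathcal H$. Then*
$$\mathbb E\exp\Big(\sup_{h\in\mathcal H}S_n\phi(h)\Big)\le m^n\exp(\tau\sqrt n\,\Delta)$$
*in each of the following cases:*

(i) *$\phi$ is $C^1$ and bounded above, $0\le\phi'\le a$, $\phi'e^\phi\le am$, and $\Delta=aE_n$;*

(ii) *$\phi=s\psi$ with $s>0$, $m\le e^s$, and $\Delta=8\sqrt s\,e^sD_n/m$;*

(iii) *$\phi=s\psi^+$ with $s>0$, $m\le e^s$, and $\Delta=8\sqrt s\,e^sE_n/m$.*

PROOF. We begin with the classical multiplier argument (compare [12], Lemma 2.9.1). Write $\xi_i=\int_0^\infty(\mathbb 1_{\xi_i>r}-\mathbb 1_{\xi_i<-r})\,dr$ and condition on the multipliers. The supremum of a sum of $k\le n$ terms $h(X_i)$ has mean at most $\tau\sqrt kE_n$. For terms $-h(X_i)$, the bound is $\tau\sqrt kD_n$. By Jensen's inequality,
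$$\mathbb E\sup_h\sum_{i=1}^n\xi_ih(X_i)\le\tau\sqrt n\int_0^\infty\Big(E_n\sqrt{\mathbb P(\xi>r)}+D_n\sqrt{\mathbb P(\xi<-r)}\Big)dr,\tag{2.3}$$
the second term being absent when $\xi\ge0$. It remains to verify (2.1) for a suitable $\xi$. We may assume that its left-hand side is positive.

In case (i), we then have $v<u$, and there is $w\in(v,u]$ with $\phi(w)=\phi(u)+b$. Since $-b\le a(u-w)$,
$$e^{\phi(w)}-e^{\phi(v)}\le am(w-v)\le m\big(b+a(u-v)\big).$$
Thus the constant multiplier $\xi=a$ works.

In cases (ii) and (iii), $\phi=s-d^2$, with $d(u)=\sqrt s\,|1-u|$ and $d(u)=\sqrt s\,(1-u)_+$, respectively. Put $\gamma=\sqrt{d(u)^2-b}$, so that $d(u)\le\gamma<d(v)$. By the mean value theorem, there is $r>\gamma$ such that
$$e^{-\gamma^2}-e^{-d(v)^2}=2re^{-r^2}\big(d(v)-\gamma\big).$$
Let $R\ge0$ satisfy $\mathbb P(R>z)=e^{-z^2/4}$ for $z\ge0$. On the event $R\ge2r$, which has probability $e^{-r^2}$,
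$$b+R\big(d(v)-d(u)\big)=R\big(d(v)-\gamma\big)+\big(\gamma-d(u)\big)\big(R-\gamma-d(u)\big)\ge2r\big(d(v)-\gamma\big).$$
Hence, with $M=e^s/m\ge1$,
$$e^{b+\phi(u)}-e^{\phi(v)}\le mM\,\mathbb E\big(b+R(d(v)-d(u))\big)_+.$$
Note that $\lambda(b+z)_+\le(b+\lambda z)_+$ for $\lambda\ge1$, because $b\le0$.

In case (iii), $d(v)-d(u)\le\sqrt s\,(u-v)$, so (2.1) holds with $\xi=M\sqrt sR$. In case (ii), $d(v)-d(u)\le\sqrt s\,|u-v|$, so (2.1) holds with $\xi=\pm2M\sqrt sR$, where the sign is uniform and independent of $R$. Since $\int_0^\infty e^{-z^2/8}dz=\sqrt{2\pi}$ and $4\sqrt\pi<8$, the result follows from (2.3). □

Theorem 2.2 is useful only when $s$ stays bounded and $\tau$ is of the order of the level $y$. The next lemma, proved in Appendix B, shows that these restrictions lose nothing in (1.5). Write
$$\Lambda_f(t,s)=\log Pe^{s\psi(tf)},\qquad L_f(t,y,s)=sy^2-\Lambda_f(t,s).$$
The function $L_f(t,y,\cdot)$ is concave on $[0,\infty)$ and vanishes at zero.

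**LEMMA 2.3.** *Assume (1.1) and (1.3). Then $\mathcal I(y)\sim y^2/2$ as $y\to0$, and $\theta_*>0$. If $p=0$, then $\theta_*=1$.*

*Given $0<\theta<\theta_*$, there are constants $0<c<1<K$, depending only on $\theta$ and $\mathcal L$, with the following property. For every $y\in(0,\theta]$, there are $\tau_y\in(0,Ky]$ and $\sigma_y\in(0,1]$ such that, for all $f\in\mathcal F$:*

(a) *$-\Lambda_f(\tau_y,\sigma_y)\ge\mathcal I(y)+cy^2$, and $J_f(t,y)\ge\mathcal I(y)+cy^2$ for $t\ge\tau_y$;*

(b) *if $0<t\le\tau_y$, then $\max_{0\le s\le K}L_f(t,y,s)\ge\min\{J_f(t,y),\ \mathcal I(y)+cy^2\}$;*

(c) *if $0<t\le\tau_y$ and $L_f(t,y,s)\ge\mathcal I(y)$, then $s\ge c$;*

(d) *$0\le\mathcal I(y)-\mathcal I(z)\le K(y^2-z^2)$ for $0\le z\le y$, and in particular $\mathcal I(y)\le Ky^2$.*

*The same holds for the quantities defined from $\psi^+$ and $p^+$.*

We shall also use the bound $D_n\ge E_n\ge e_0$ of Proposition A.1, where $e_0>0$ depends only on $\mathcal L$.

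**THEOREM 2.4.** *Assume (1.1) and (1.3). Let $0<\theta<\theta_*$ and $B\ge0$. If $A$ is large enough, in terms of $B$, $\theta$ and $\mathcal L$ only, then for $AD_n\le x\le\theta\sqrt n$,*
$$\mathbb P(\sqrt n\,\mathcal W_n>x+AD_n)\le\exp\big(-n\mathcal I(x/\sqrt n)-Bx\big).$$
*The same holds with $E_n,\mathcal I^+,\theta_*^+$ in place of $D_n,\mathcal I,\theta_*$.*

PROOF. Take $A\ge1/(ce_0)$, so that $cx\ge1$. Put $y=x/\sqrt n$ and $z=(x+AD_n)/\sqrt n$. If $\mathcal W_n>z$, then by (1.4) there are $f\in\mathcal F$ and a rational $t>0$ with
$$P_n\psi(tf)>z^2.\tag{2.4}$$
We shall apply Theorem 2.2(ii) with $\tau=\tau_y$, $s\le K$ and $e^{-K-1}\le m\le e^s$. In every such application, $\tau\sqrt n\,\Delta\le C_1xD_n$ with $C_1=8K^{3/2}e^{2K+1}$.

Suppose first that (2.4) holds with $t>\tau_y$. Since $\psi$ is concave and $\psi(0)=0$, we have $P_n\psi(\tau_yf)\ge0$. By Lemma 2.3(a), we may take $\mathcal H=\tau_y\mathcal F$, $s=\sigma_y$ and $m=\exp(-\mathcal I(y)-cy^2)$. Markov's inequality bounds the probability of this case by
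$$\exp\big(-n\mathcal I(y)-cx^2+C_1xD_n\big).\tag{2.5}$$

Suppose next that $t\le\tau_y$. By parts (b) and (c) of the lemma, $L_f(t,y,s')\ge\mathcal I(y)$ for some $s'\in[c,K]$. Round $s'$ down to a point $s$ of the grid $\{c+j/x:j=0,1,\dots\}\cap[c,K]$. Concavity gives
$$L_f(t,y,s)\ge I':=\Big(1-\frac1{cx}\Big)\mathcal I(y).\tag{2.6}$$
For each grid point $s$, let $\mathcal H_s$ consist of the functions $tf$, with $t\le\tau_y$ rational, that satisfy (2.6). For this class we may take $m=\exp(sy^2-I')$. The probability that some member of $\mathcal H_s$ satisfies (2.4) is therefore at most
$$\exp\big(-nI'-ns(z^2-y^2)+C_1xD_n\big).\tag{2.7}$$

The grid has at most $Kx+1$ points. Furthermore,
$$nI'\ge n\mathcal I(y)-Kx/c,\qquad n(z^2-y^2)\ge2AxD_n,\qquad x^2\ge AxD_n.$$
Summing (2.5) and (2.7), we get
$$\mathbb P(\mathcal W_n>z)\le(Kx+2)\exp\big(-n\mathcal I(y)+Kx/c-(cA-C_1)xD_n\big).$$
As $Kx+2\le e^{(K+1)x}$, it suffices that $(cA-C_1)e_0\ge B+K+1+K/c$.

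The function $\psi^+$ is concave, vanishes at zero and dominates $\psi$. The same proof, with Theorem 2.2(iii), thus gives the second statement. □

PROOF OF (1.7) AND OF THEOREM 1.2(i). Let $G$ be nonnegative and nonincreasing, and suppose that $\mathbb P(\sqrt n\,\mathcal W_n>x+AD_n)\le G(x)$ for $AD_n\le x\le\theta\sqrt n$. Then, with $C=3A/\theta$,
$$\mathbb P(\sqrt n\,\mathcal W_n\ge x+CD_n)\le G(x)\qquad(0\le x\le\theta\sqrt n).\tag{2.8}$$
Indeed, if $AD_n>\theta\sqrt n$, the event is empty because $\mathcal W_n\le1$. Otherwise, use the hypothesis at $\max(x,AD_n)$. The same argument applies to $E_n$. Both statements now follow from Theorem 2.4 with $B=0$. □

PROOF OF THEOREM 1.2(ii). Choose $\varepsilon\in(0,1/4)$ such that $\beta=(1+\varepsilon)/\sqrt{1-2\varepsilon}<\alpha$. Define $\phi$ by
$$\phi(0)=0,\qquad\phi'(u)=\min\{(1-u)_+,\ 1+\varepsilon\}.$$
Then $\phi(u)\ge u-u^2/2$, with equality on $[-\varepsilon,1]$. Since $(1-u)e^u\le1$, we also have $\phi'\max(1,e^\phi)\le1+\varepsilon$. Assume $E_n\le\theta\sqrt n$, where $\theta$ will be chosen small.

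As in [2], we treat small denominators separately. Let $\Gamma$ be the event that some $f$ has $P_nf\ge0$ and $P_nf^2\le1-2\varepsilon$. By (A.1), there is $t_0\in(0,1]$ such that
$$\sup_fPe^{\varepsilon\phi(t_0f)}\le m_0:=\exp\big(-\varepsilon(1-3\varepsilon/2)t_0^2/2\big).$$
As $\varepsilon(1+\varepsilon)\le m_0$, Theorem 2.2(i) applies to $\varepsilon\phi$ with $a=1$. On $\Gamma$ we have $\sup_fP_n\phi(t_0f)\ge-(1-2\varepsilon)t_0^2/2$. With $\kappa=\varepsilon^2t_0^2/8$ and $\theta\le\kappa/t_0$, it follows that
$$\mathbb P(\Gamma)\le\exp(-2\kappa n+t_0\sqrt nE_n)\le e^{-\kappa n}.$$

Now let $0<z\le\theta\sqrt n$, $r=\beta(z+E_n)$ and $\tau=z/\sqrt{(1-2\varepsilon)n}$. If $\sqrt n\,W_n(f)>r$ outside $\Gamma$, then $t=z/\sqrt{S_nf^2}$ satisfies $t<\tau$ and $S_n\phi(tf)>zr-z^2/2$. The same holds for nearby rational $t$. By (A.1), if $\theta$ is small, then $Pe^{\phi(tf)}\le\exp(\varepsilon z^2/n)$ for all $f$ and all $t\le\tau$. Theorem 2.2(i), with $a=1+\varepsilon$, gives
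$$\mathbb P(\sqrt n\,\mathcal W_n>r)\le e^{-\kappa n}+\exp\big(-zr+z^2/2+\varepsilon z^2+\beta zE_n\big)\le e^{-\kappa n}+e^{-z^2/2}.$$

Finally, take $z=x+h$ with $h=e_0(\alpha-\beta)/\alpha$. Then $z\le x+E_n$ and $r<\alpha(x+E_n)$. If $\theta^2\le\kappa$, the last bound is at most $e^{-x^2/2}(e^{-\kappa n/2}+e^{-h^2/2})$. Since $n\ge e_0^2/\theta^2$, the second factor is at most one for small $\theta$. □

## 3. Moderate deviations

We now prove a lower bound that is uniform from moderate to large deviations. It uses Cramér's change of measure, with a tilt controlled by Lemma 2.3.

**PROPOSITION 3.1.** *Assume (1.1) and (1.3), and let $0<\theta<\theta_*$. There is $B=B(\theta,\mathcal L)\ge1$ such that, for $B\le x\le\theta\sqrt n$,*
$$\sup_{f\in\mathcal F}\mathbb P\big(\sqrt n\,W_n(f)\ge x\big)\ge\exp\big(-n\mathcal I(x/\sqrt n)-Bx\big).$$

PROOF. Apply Lemma 2.3 with $\theta'=(\theta+\theta_*)/2$. Let $0<z\le\theta'\sqrt n$ and $y=z/\sqrt n$. Choose $f$ and $t$ such that
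$$J_f(t,y)<\mathcal I(y)+\min(cy^2,1/n).$$
By (a), $t\le\tau_y\le Ky$. By (b) and (c), the supremum defining $J_f(t,y)$ is attained at some $s\in[c,K]$. Hence the probability measure
$$dQ=\exp\big(s\psi(tf)-\Lambda_f(t,s)\big)\,dP$$
satisfies $Q\psi(tf)=y^2$.

We have $-\Lambda_f(t,s)\le J_f(t,y)\le K+1$. Also, $\psi(u)^2e^{s\psi(u)}\le C_2u^2$ for all real $u$ and all $s\in[c,K]$, with $C_2=C_2(c,K)$. Therefore $Q(\psi(tf)^2)\le a^2y^2/4$ for some $a=a(c,K)$. By Chebyshev's inequality, the event
$$|S_n\psi(tf)-z^2|\le az\tag{3.1}$$
has $Q^{\otimes n}$-probability at least $3/4$. On this event, $dP^{\otimes n}/dQ^{\otimes n}\ge\exp(-nJ_f(t,y)-Kaz)$.

Take $z=x+a$, which is at most $\theta'\sqrt n$ when $x\ge a\theta/(\theta'-\theta)$. Then (3.1) implies $S_n\psi(tf)\ge x^2$, so $\sqrt n\,W_n(f)\ge x$ by (1.4). Using (d), we obtain
$$\mathbb P\big(\sqrt n\,W_n(f)\ge x\big)\ge\tfrac34\exp\big(-n\mathcal I(x/\sqrt n)-K(z^2-x^2)-1-Kaz\big).$$
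This gives the result for $B$ large enough. □

END OF THE PROOF OF THEOREM 1.1. Apply Theorem 2.4 with the constant $B$ of Proposition 3.1 and with $A\ge B/e_0$. The hypothesis of (2.8) then holds for $G(x)=\sup_f\mathbb P(\sqrt n\,W_n(f)\ge x)$. This proves (1.8).

The lower bound in (1.9) follows from Proposition 3.1. For the upper bound, let $C$ be the constant in (1.7). If $x\le CD_n$, then $n\mathcal I(x/\sqrt n)\le Kx^2\le KCxD_n$. Otherwise, apply (1.7) at $x-CD_n$. By Lemma 2.3(d), this lowers the exponent by at most $2KCxD_n$. Enlarging $C$ completes the proof. □

PROOF OF THEOREM 1.3(i). Since $E_n\ge e_0$, we have $x_n\to\infty$. Theorem 1.2(i), applied at $x_n-CE_n\sim x_n$, gives the upper bound, and Proposition 3.1 gives the lower bound. They match because $\mathcal I(y)\sim\mathcal I^+(y)\sim y^2/2$. □

## 4. Large deviations

PROOF OF THEOREM 1.3(ii). Take $x=y\sqrt n$ in (1.9) and divide by $n$. For a Glivenko–Cantelli class with integrable envelope, $\mathbb E\sup_f|P_kf|\to0$, and hence $D_n=o(\sqrt n)$. □

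Up to positive factors, the class in Theorem 1.3 of [2] consists of the functions $|\gamma|^{-1}(e^{\gamma T}/Pe^{\gamma T}-1)$ and their limits $\pm T$ at $\gamma=0^\pm$. Under the assumptions of that theorem, these functions depend continuously on a compact parameter, have a square integrable envelope and have continuous laws. The normalized class is therefore Glivenko–Cantelli and compact in $L^2(P)$, so (1.3) holds and $p=0$. All countable dense parameter sets give the same $(\mathcal W_n)_+$, and Theorem 1.3(ii) applies for every $y\in(0,1)$.

We close with three examples that delimit the results. In them, $G,G_1,G_2,\dots$ are independent standard normal coordinates of $X$.

EXAMPLE 4.1 (The shift). Let $\mathcal F=\{G_1,\dots,G_N\}$. Then $\mathcal L$ does not depend on $N$. The quantities $E_n$ and $D_n$ do not depend on $n$, and are equivalent to $\sqrt{2\log N}$ as $N\to\infty$. As $n\to\infty$, $\sqrt n\,\mathcal W_n$ converges in law to $\max_kG_k$. Thus the shift in (1.7) and (1.8) cannot be $o(D_n)$, and Theorem 1.2(ii) fails for $\alpha<1$.

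EXAMPLE 4.2 (The threshold). Let $\eta$ be an independent Bernoulli coordinate with mean $0.9$. For $k\ge1$, set
$$f_k=c_k\big((1-\eta)G+2^{-k}\eta G_k\big),$$
where $c_k\le\sqrt{10}$ normalizes the variance. Then $D_n\le2\sqrt{10}$ and $p=0.9$. By symmetry,
$$Pe^{\psi(tf_k)/2}=P\big(\cosh(tf_k)e^{-t^2f_k^2/2}\big)\le1,$$
so $\mathcal I(y)\ge y^2/2$.

If $\eta=1$ at all $n$ observations, the directions of the vectors $(f_k(X_i))_{i\le n}$ are almost surely dense in the sphere. Hence $\mathbb P(\mathcal W_n=1)\ge p^n$. For large $n$, (1.7) therefore fails at $x=y\sqrt n$ whenever $y<1$ and $\mathcal I(y)>\log(1/p)$. This includes all $y\in[1/2,1)$.

EXAMPLE 4.3 (The need for $D_n$). For $j\ge5$ and $1\le k\le2^{j^2}$, let $\eta_{jk}$ be independent Bernoulli coordinates with mean $2^{-j}$. Put $Z_{jk}=\eta_{jk}(G-1)_+$, and let $\mathcal F$ consist of the standardized versions of $G-Z_{jk}$. The standard deviations involved lie in $[1/2,2]$, and $p=0$.

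Since $Z_{jk}\ge0$, we have $\log Pe^{-\lambda(Z_{jk}-PZ_{jk})}\le2^{-j}\lambda^2/2$ for $\lambda\ge0$. The usual maximal inequality gives
$$E\le2+2\sum_{j\ge5}\sqrt{2^{1-j}\log(2^{j^2}+1)}<\infty.$$
For $n\ge5$, with probability at least $1/2$, some $\eta_{nk}$ equals one at all $n$ observations. If also $G\ge1$ at all observations, the corresponding function is a positive constant on the sample. As $P(G\ge1)>e^{-2}$, we get $\mathbb P(\mathcal W_n=1)\ge e^{-2n}/2$.

On the other hand, the choice $s=1/(1-y^2)$ in (1.5) yields
$$\mathcal I(y)\ge-1-\log\Big(2^{-5}+\sup_{r>0,\ 0\le a\le1}Pe^{-s(1-r(G+a))^2}\Big).$$
The supremum tends to zero as $s\to\infty$, because the density of $G+a$ at $u>0$ is at most a constant times $1/u$. So $\mathcal I(y)>2$ for $y$ near one, and (1.7) fails with $E_n$ in place of $D_n$.

## APPENDIX A

We collect here the elementary facts about condition (1.3).

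**PROPOSITION A.1.** *Assume (1.1). If $E<\infty$, then (1.3) holds. Under (1.3):*

(a) *there is $e_0=e_0(\mathcal L)>0$ such that $E_n\ge e_0$ and $p\le p^+\le1-e_0^2$;*

(b) *if $g$ is continuous, bounded above and equal to $au-bu^2$ near zero, then, uniformly in $f\in\mathcal F$,*
$$\log Pe^{g(tf)}=(a^2/2-b)t^2+o(t^2)\qquad(t\to0).\tag{A.1}$$

*For $g=s\psi$ or $g=s\psi^+$, the expansion is also uniform for $s$ in bounded subsets of $[0,\infty)$.*

PROOF. Suppose that $E<\infty$, and let $f_1,\dots,f_N\in\mathcal F$ be $\varepsilon$-separated in $L^2(P)$. By the central limit theorem and Fatou's lemma, the centered Gaussian vector with covariances $P(f_if_j)$ has expected maximum at most $E$. Sudakov's minoration ([8], Theorem 3.18) bounds this expectation below by a universal multiple of $\varepsilon\sqrt{\log N}$. Hence $\mathcal F$ is totally bounded in $L^2(P)$, which implies (1.3).

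For (a), choose $L$ such that $P(f^2\mathbb 1_{|f|>L})\le1/2$ for all $f$. Then $P|f|\ge1/(2L)$, so $Pf_+=Pf_-\ge e_0:=1/(4L)$. This gives $E_n\ge e_0$. The bound on $p^+$ follows from $Pf_-\le\varepsilon+\sqrt{P(f<-\varepsilon)}$.

For (b), note that
$$\big|e^{g(u)}-1-au-(a^2/2-b)u^2\big|\le C_g\,u^2\min(|u|,1),$$
where $C_g$ is bounded over the stated families. By (1.3), $P(f^2\min(t|f|,1))\to0$ uniformly in $f$. □

## APPENDIX B

PROOF OF LEMMA 2.3. Except where the two cases are distinguished, $(\psi,p)$ may be read as $(\psi^+,p^+)$. Every quantity depends on $f$ only through its law. Clearly, $\mathcal I$ is nonnegative and nondecreasing.

By concavity, $(\tau/t)\psi(tu)\le\psi(\tau u)$ for $t\ge\tau$. Hence
$$J_f(t,y)\ge L_f(t,y,\sigma\tau/t)\ge-\Lambda_f(\tau,\sigma)\qquad(t\ge\tau,\ \sigma>0).\tag{B.1}$$
Moreover, (A.1) gives
$$\Lambda_f(t,s)=(2s^2-s)t^2+o(t^2).\tag{B.2}$$

*Behavior of $\mathcal I$.* For $t\le3y$, the choice $s=1/2$ gives $J_f(t,y)\ge y^2/2+o(y^2)$. For $t\ge3y$, (B.1) gives
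$$J_f(t,y)\ge-\Lambda_f(3y,1/4)=9y^2/8+o(y^2).$$
In the other direction, $L_f(y,y,s)/y^2\to2s-2s^2$ uniformly on $[0,2]$, and the limit is negative at $s=2$. By concavity, $J_f(y,y)\sim y^2/2$. Thus $\mathcal I(y)\sim y^2/2$ and $\mathcal I(0)=0$. Since $p<1$, we have $\theta_*>0$.

If $1/t$ is a positive point of the support of $f(X)$, then $J_f(t,y)\le-\log P(\psi(tf)\ge y^2)<\infty$ for $y<1$. So $p=0$ implies $\theta_*=1$.

*Proof of* (a). For $y$ below a small $y_1>0$, take $\tau_y=3y$ and $\sigma_y=1/4$, and use the estimates above.

For larger $y$, note that $\psi(\tau u)/\tau\le1/\tau$. As $\tau\to\infty$, this ratio tends to $-\infty$ uniformly on $\{|u|>\varepsilon\}$, or on $\{u<-\varepsilon\}$ in the case of $\psi^+$. Therefore
$$\limsup_{\tau\to\infty}\ \sup_fe^{\Lambda_f(\tau,1/\tau)}\le p<e^{-\mathcal I(\theta)}.$$
On $[y_1,\theta]$, we may thus take $\tau_y$ equal to a large constant and $\sigma_y=1/\tau_y$. Together with (B.1), this proves (a), with $\tau_y\le Ty$ for some constant $T$. We keep $\tau_y$ and $\sigma_y$ fixed from now on. The constant $c$ may still be decreased, and $K$ increased.

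*Proof of* (b). Suppose that (b) fails with $K=k$ and $c=1/k$ for every $k$, at some $(f_k,t_k,y_k)$ with $t_k\le Ty_k$. The concave function $L_{f_k}(t_k,y_k,\cdot)$ then takes a positive value beyond $k$, so
$$0\le L_{f_k}(t_k,y_k,s)\le\mathcal I(y_k)+y_k^2/k\qquad(0\le s\le k).\tag{B.3}$$
Passing to a subsequence, we may assume that $y_k\to y$, $t_k/y_k\to\rho$ and $\mathcal I(y_k)\to a\le\mathcal I(\theta)$. We may also assume that the laws of $f_k(X)$ converge weakly to some $\mu$. By (1.3), $\mu$ is centered with variance one.

If $y=0$, then (B.2) and (B.3) give
$$0\le s(1+\rho^2)-2s^2\rho^2\le1/2\qquad\text{for all }s\ge0,$$
which is impossible.

If $y>0$, put $t=\rho y$. Since $e^{s\psi}$ is bounded and continuous, (B.3) yields
$$e^{-a}\le\int e^{s(\psi(tu)-y^2)}\mu(du)\le1\qquad\text{for all }s\ge0.$$
Letting $s\to\infty$, we find that the set $Z=\{u:\psi(tu)=y^2\}$ has $\mu(Z)\ge e^{-a}$. In particular, $t>0$ and $Z$ consists of at most two points, all positive.

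In the case of $\psi^+$, this is already a contradiction, since
$$\mu(Z)\le\mu((0,\infty))\le p^+<e^{-a}.$$

In the case of $\psi$, set $w(\nu)=\sup_{r>0}\int\psi(ru)\,\nu(du)$, and let $H$ denote relative entropy. We shall construct a probability measure $\nu$ such that
$$w(\nu)>y^2\quad\text{and}\quad H(\nu|\mu)<a.\tag{B.4}$$
A probability measure on $Z$ with first two moments $m_1,m_2$ satisfies $2tm_1-t^2m_2=y^2$. For such a measure,
$$w=\frac{m_1^2}{m_2}=y^2+\frac{(tm_1-y^2)^2}{t^2m_2}.\tag{B.5}$$
Let $\nu_0=\mu(\cdot\,|Z)$. If $w(\nu_0)>y^2$, put $\nu_\delta=\nu_0$. Otherwise $w(\nu_0)=y^2<1$, so $\nu_0$ has two atoms, and we obtain $\nu_\delta$ by moving mass $\delta$ from one to the other. In both cases, by (B.5), there is $c_1>0$ such that, for small $\delta$,
$$w(\nu_\delta)\ge y^2+c_1\delta^2,\qquad H(\nu_\delta|\nu_0)=O(\delta^2).$$

Since $\mu$ is centered, $\mu(Z^c)>0$. Let
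$$\nu=(1-\varepsilon)\nu_\delta+\varepsilon\mu(\cdot\,|Z^c).$$
Then $w(\nu)=w(\nu_\delta)+O(\varepsilon)$, uniformly in $\delta$. Hence $w(\nu)>y^2$ if $\varepsilon=c_2\delta^2$ for a small fixed $c_2>0$. With this choice,
$$H(\nu|\mu)=(1-\varepsilon)\Big(H(\nu_\delta|\nu_0)+\log\frac{1-\varepsilon}{\mu(Z)}\Big)+\varepsilon\log\frac{\varepsilon}{\mu(Z^c)}=-\log\mu(Z)+\varepsilon\log\varepsilon+O(\varepsilon).$$
So (B.4) holds for small $\delta$.

Now choose $r>0$ with $\int\psi(ru)\,\nu(du)=y^2+\kappa$ for some $\kappa>0$. By Jensen's inequality, for each $s\ge0$,
$$\lim_kL_{f_k}(r,y_k,s)=sy^2-\log\int e^{s\psi(ru)}\mu(du)\le H(\nu|\mu)-\kappa s.$$
For large $k$, the concave functions $L_{f_k}(r,y_k,\cdot)$ are thus negative beyond a fixed $s_1$. Their slopes are at most $1+r^2$. Evaluating them on an arbitrarily fine finite grid of $[0,s_1]$, we get
$$a=\lim_k\mathcal I(y_k)\le\limsup_kJ_{f_k}(r,y_k)\le H(\nu|\mu).$$
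This contradicts (B.4) and proves (b).

*Proof of* (c). Jensen's inequality gives $L_f(t,y,s)\le s(y^2+t^2)\le s(1+T^2)y^2$. The ratio $\mathcal I(y)/y^2$ is bounded away from zero on $(0,\theta]$, by its limit at zero and the monotonicity of $\mathcal I$. This proves (c).

*Proof of* (d). By (a), (B.1) and (b), for every $f$ and every $t>0$ there is $s\le K$ with $L_f(t,y,s)\ge\mathcal I(y)$. Hence $J_f(t,z)\ge\mathcal I(y)-K(y^2-z^2)$. Taking the infimum over $f$ and $t$ completes the proof. □
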